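# A Simple Correctness Proof for Distributed Load-Distance Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the assignment of users to servers when a user's delay depends both on its distance from its server and on that server's load. Bortnikov, Cidon and Keidar gave a distributed algorithm, `Ripple`, for approximately minimizing the largest delay. Their main theorem concerns $k$ servers, static users, reliable synchronous communication, and a local solver with approximation ratio $r$. It states that `Ripple` with slack $\varepsilon \ge 0$ stops within $k$ rounds, at a cost of at most $(1+\varepsilon)r$ times the optimum. We give a simpler proof of this theorem, based on following only the clusters whose cost exceeds the target. The proof covers the message-level protocol, with merge proposals valid for one round as in the authors' prose description, and holds for every outcome of the coin tosses.

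## 1 Introduction

A service that runs on many dispersed servers, such as the gateways of a wireless mesh network, has to choose a server for each user. Nearby servers may be crowded, and idle ones may be far away. *Load-distance balancing* [3] models this tension by charging each user the sum of a network delay and a congestion delay. The goal is to minimize the largest charge (Section 3).

The `Ripple` algorithm of Bortnikov, Cidon and Keidar [3] addresses this problem by growing clusters of servers around congested areas, and running a centralized solver inside each cluster (Section 4). Their main theorem says that in a static, reliable, synchronous system of $k$ servers, the algorithm stops within $k$ rounds and loses only a factor of $1+\varepsilon$ over the solver's approximation ratio.

The difficulty in proving this is that `Ripple` communicates lazily. Two neighboring clusters may stop talking while each of them continues to change. The original proof therefore establishes that *no* pair of silent neighbors ever has a reason to merge. This requires following the costs and improvability flags of both clusters over time.

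We show that this statement is not needed (Section 5). Call a cluster *heavy* if its cost exceeds the bound that we wish to prove. Only a heavy cluster can absorb a heavy cluster. It follows that the borders of a heavy cluster never fall silent, and a count shows that each such border forces a merger somewhere in the network. Hence, when the mergers end, a heavy cluster would have to be the entire network, where the solver's own guarantee applies.

## 2 Related Work

The problem, the algorithm and the theorem are all due to Bortnikov, Cidon and Keidar [3]. The closest work to ours is the proof in Appendix B of that report. It uses four lemmas, followed by a case analysis of the costliest cluster and of neighbors that tie with it.

Two of those lemmas have counterparts here, which we prove from scratch. Our Lemma 1 recasts their lemma on the exchange of probes in terms of the borders between clusters, which do not move. Our Lemma 2 is a version of their progress lemma, with a count in place of an induction along a chain of failed mergers. Their lemma on silent neighbors and their analysis of ties are eliminated. The argument about heavy clusters that replaces them is, to our knowledge, new, although reasoning about a fixed cost threshold is standard for bottleneck problems [7].

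The report was later revised and published [4]; see also [2]. Our comparison is with the June 2006 text. We have not checked the proofs in the later versions, and we know of no other proof of the theorem.

Bortnikov, Khuller, Li, Mansour and Naor [5] studied centralized algorithms for the maximum and the average delay. Distributed load balancing has also been studied in the CONGEST model, for a different objective [1, 6]. Our proof uses none of these results.

## 3 Problem Definition and System Model

### 3.1 The Assignment Problem

Let $S=\{s_1,\dots,s_k\}$ be the servers and $U$ a finite set of users. We are given network delays $D(u,s)\ge 0$, and a non-decreasing congestion delay function $\delta_s \ge 0$ for each server $s$. The *cost* of an assignment $\lambda$ of users to servers is

$$\mathrm{cost}(\lambda)=\max_u \Big( D(u,\lambda(u))+\delta_{\lambda(u)}\big(|\lambda^{-1}(\lambda(u))|\big)\Big),$$

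or $0$ if there are no users. Write $\mathrm{OPT}(U',S')$ for the least cost of assigning $U'\subseteq U$ to $S'\subseteq S$, and let $\mathrm{OPT}=\mathrm{OPT}(U,S)$. Removing users from an assignment increases no delay, so

$$\mathrm{OPT}(U',S)\le \mathrm{OPT}\qquad\text{for all } U'\subseteq U. \tag{1}$$

The *local solver* is a function $\mathtt{ALG}$ that maps each pair $(U',S')$ to an assignment of cost at most $r\cdot\mathrm{OPT}(U',S')$, where $r\ge1$. We fix a slack $\varepsilon\ge0$ and set $\alpha=(1+\varepsilon)r$.

For example, the solver `BFlow` of [3] uses maximum flow to find the least $T$ for which some assignment keeps each of the two delays at most $T$. An optimal assignment shows that $T$ is at most the optimum, and the output costs at most $2T$. Thus `BFlow` has $r=2$.

### 3.2 Distributed System Model

The model is that of [3]. The users are static, and each starts at its nearest server. The locations and congestion functions of the servers are common knowledge. Servers do not fail, and any two of them can exchange messages reliably. Time is divided into synchronous *phases*, and a message arrives in the phase in which it is sent.

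## 4 The Ripple Algorithm

This section restates the algorithm of [3].

### 4.1 Overview

The servers are arranged in a line by index. The report chooses the indices along a Hilbert curve, but the order plays no role in the proof. The line is divided into intervals called *clusters*, initially singletons. Each cluster $C$ has a *leader*, which holds an assignment of the cluster's users $U_C$ to the cluster's servers. We write $\mathrm{cost}(C)$ for its cost. The global assignment is the union of these assignments, so its cost is the largest cluster cost.

A cluster $C$ is *improvable* if

$$\mathrm{cost}(C)>(1+\varepsilon)\cdot\mathrm{cost}\big(\mathtt{ALG}(U_C,S)\big).$$

The leader can evaluate this condition locally. Our proof is unchanged if equality also counts as improvable.

Clusters are *ranked* lexicographically by (cost, improvable, leader id) in the text of [3], and by (improvable, cost, leader id) in its pseudo-code, with true above false. We allow either order. Both have the following property:

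$$\text{an improvable cluster outranks every cluster of smaller cost.} \tag{2}$$

A cluster *dominates* another if it is improvable and outranks the other.

### 4.2 Detailed Description

On each of its two sides, a leader keeps a *pointer* to a server and a *flag* (`NbrId` and `Probe` in [3]). Initially, the pointers name the adjacent servers and the flags are up. A side that faces an end of the line is ignored.

A *probe* carries a leader's id and its cluster's cost and improvability. A leader that receives a probe sets its pointer on that side to the probe's originator. If it dominates the originator, it *marks* that side "propose" and raises the flag there. If it is dominated, it marks that side "accept".

A *round* has four phases.

**Phase 1 - probing.** On each side whose flag is up, a leader lowers the flag and sends a probe along the pointer. Incoming probes are processed after this.

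**Phase 2 - answering and forwarding.** A leader that received a probe on a side where it sent none answers with its own probe. A former leader that received a probe forwards it to the leader that absorbed it.

**Phase 3 - proposing.** A leader with two marks, at least one of which is "accept", erases one of them by a coin toss. Each leader then sends a proposal along the pointer of every side marked "propose".

**Phase 4 - merging.** A leader that received a proposal on a side marked "accept" is *absorbed*. It sends the proposer its assignment and its pointer on the opposite side. The proposer adopts that pointer on the side where it has grown, and takes the union of the assignments. It then runs `ALG` on the enlarged cluster. If the result is strictly cheaper than the union, it keeps the result and raises both flags.

Marks and proposals expire at the end of the round. This follows the prose of [3]. The pseudo-code there omits to reset the variable `ProposeRecv`, which we regard as a misprint: it would let a leader answer an old proposal from a neighbor that is itself being absorbed. The pseudo-code also reruns `ALG` on unchanged clusters, which has no effect.

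## 5 Convergence and Cost Analysis

Throughout, the clusters of a round are those present at its start. A *border* is a gap between two consecutive servers that lie in different clusters. Its *guards* are the leaders of these two clusters. A guard's pointer, flag and mark are the ones on the side facing the border. A border is *awake* in a round if at least one of its guards starts the round with its flag up.

**Lemma 1** *The following hold at every border in every round.*

1. *If the border is awake, each guard receives the other's probe by the end of Phase 2. Otherwise, neither sends a probe there. In both cases, the guards point to each other at the end of Phase 2.*
2. *If the border survives the round and a guard is replaced, then the new guard is the leader that absorbed it. The new guard starts the next round with the old guard's pointer and with its flag up.*

**Proof :** We use induction on the round. First, (1) implies (2) in the same round. By (1), proposals and acceptances pass only between the guards of a common border. An absorbed leader has a single mark after Phase 3, so it joins one neighbor and absorbs nobody. Hence clusters remain intervals, and a guard is replaced only by the leader that absorbs it from its other side. That leader adopts the guard's pointer, and it raised its flag when it placed its "propose" mark.

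It remains to prove (1). In round 1, all pointers are correct and all flags are up, so (1) holds. In a later round, let $a,b$ be the guards of a border, and $a',b'$ its guards in the previous round. By induction, $a$ points to $b'$, which either is $b$ or forwards to $b$, and symmetrically for $b$. So every Phase 1 probe reaches the opposite guard by the end of Phase 2, and corrects that guard's pointer. This proves (1) if both flags are up.

By (2) for the previous round, a guard whose flag is down is not new. So if only $a$'s flag is up, then $b=b'$, and $b$ receives the probe in Phase 1 and answers $a$ directly in Phase 2. If both flags are down, then $a=a'$ and $b=b'$, nothing is sent, and the pointers are already correct. □

Call a border *contested* if it is awake and one of its two clusters dominates the other. By Lemma 1, marks are placed exactly at the contested borders. At each of them, the dominating guard marks "propose" and raises its flag, and the other guard marks "accept".

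**Lemma 2** *A round that has a contested border has a merger.*

**Proof :** Suppose that $h\ge1$ borders are contested. A leader erases at most one mark, and does so only if it lies between two consecutive contested borders. There are at most $h-1$ such leaders. Hence some contested border keeps both of its marks, and a merger takes place across it. □

**Theorem 1 (convergence and cost; Bortnikov, Cidon and Keidar [3])** *In the model of Section 3, every execution of* `Ripple`, *as described in Section 4, satisfies the following.*

1. *After round $k-1$, no message is sent and the assignment does not change.*
2. *The final assignment costs at most $\alpha\cdot\mathrm{OPT}$, where $\alpha=(1+\varepsilon)r$.*

**Proof :** Let $t$ be the first round without a merger. Each merger removes one of the $k-1$ initial borders, so $t\le k$. By Lemma 2, round $t$ has no contested border.

1\. The assignment does not change in round $t$, and every flag is lowered and none is raised. So nothing happens after round $t$. If $t=k$, then all the borders are gone by round $k$, and this round is silent as well.

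2\. Call a cluster *heavy* if its cost exceeds $\alpha\cdot\mathrm{OPT}$. A heavy cluster $C$ is improvable, because inequality (1) gives

$$(1+\varepsilon)\cdot\mathrm{cost}\big(\mathtt{ALG}(U_C,S)\big)\;\le\;\alpha\cdot\mathrm{OPT}(U_C,S)\;\le\;\alpha\cdot\mathrm{OPT}\;<\;\mathrm{cost}(C).$$

By property (2), heavy clusters therefore outrank all others. This has two consequences.

(a) *At any border of a heavy cluster, one side dominates the other.* Indeed, the higher-ranked side is heavy, and hence improvable.

(b) *The leader of a heavy cluster led a heavy cluster in the previous round, if there was one.* Indeed, a merged cluster costs no more than its costliest part, so one of the parts was heavy. The leader's own part outranked the other parts, so it was heavy.

We claim that in every round, every border of a heavy cluster is contested. By (a), it suffices to show that such a border is awake. This holds in round 1. In a later round, it holds by Lemma 1 if one of the guards is new. If neither is new, then by (b) and induction the border was contested in the previous round, so one of its guards raised its flag. This proves the claim.

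Since round $t$ has no contested border, a heavy cluster in round $t$ would have no border at all, and so would contain every server. But such a cluster costs at most $r\cdot\mathrm{OPT}\le\alpha\cdot\mathrm{OPT}$, because its leader ran $\mathtt{ALG}(U,S)$ upon forming it. (If $k=1$, the only assignment is optimal.) Hence no cluster of round $t$ is heavy, and these are the final clusters. □

## 6 Conclusion

We reproved the convergence and approximation theorem for `Ripple` in its original static, synchronous model, using one invariant about pointers, one count, and one cost threshold. With `BFlow` as the solver, the theorem gives a $2(1+\varepsilon)$-approximation within $k-1$ rounds of communication.

The proof also shows how little of the design these guarantees depend on. The server order and the coin tosses may be arbitrary, and any total ranking with property (2) will do. The rule that raises both flags after a drop in cost is never used, so it can be omitted without affecting either guarantee.
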